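\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\nv}[1]{\Vert#1\Vert_{\V}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}

\title{Size-Independent Complexity of a Penalty-Based Gauss-Newton Algorithm with Inspection on Networks of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

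\begin{document}
\maketitle

\begin{abstract}
We study the $\ell_1$-penalized formulation of a non-convex optimization problem on a network of bounded degree, with bounded smooth local data and a fixed penalty parameter. The goal is a point that is $\eps$-stationary at every node. The Gauss-Newton method can need $n-1$ iterations for this on a path with $n$ nodes. We show that on networks of polynomial growth the dependence on $n$ can be removed, with no constraint qualification or second-order condition. With an additional $\ell_1$ proximal term, each node is non-stationary in a number of iterations that does not depend on $n$. An inspection phase, which searches small regions exhaustively, makes all nodes stationary at once. It needs three parallel sweeps on any planar network, and no set of $s$ nodes can then lower the penalized objective by more than $O(\eps s)$. We also prove a lower bound on the number of communication rounds for each individual network. On planar networks of known topology it matches our upper bound, up to a constant factor and a rescaling of the tolerances, and it holds already for affine constraints. The local work of the inspection is in general exponential in a power of $1/\eps$. We apply the results to the Alternating Current optimal power flow problem.
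\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Statement of the problem.}
Let $G=(\V,\E)$ be a connected network with $n\geq2$ nodes. We consider the problem
\begin{equation}\label{eq:prob}
\min_{x}\ \sum_{i\in\V}f_i(x_i)\quad\text{s.t.}\quad \Psi_{ij}(x_i,x_j)=0\ \ (ij\in\E),\qquad x_i\in\Omega_i\ \ (i\in\V).
\end{equation}
The costs $f_i$ and the compact sets $\Omega_i$ are convex, while the edge constraints $\Psi_{ij}$ are smooth and non-linear. In an engineering system the optimality conditions must hold to a given tolerance at \emph{every} node, since a small average residual does not exclude a large one somewhere. We ask whether the effort needed for this must grow with $n$.

\paragraph{Gauss-Newton methods on large networks.}
Mezghani, Tran-Dinh, Necoara and Papavasiliou \cite{MTNP} apply a non-squared Gauss-Newton (GN) method \cite{Nesterov,LW,DP} to the $\ell_1$-penalty $F$ of such problems. On power networks with 1,354 to 25,000 buses, their stopping test, which bounds the largest constraint violation, is always met in fewer than 20 iterations. Their complexity bound, however, is proportional to the gap $F(x^0)-\min F$, which is in general of order $n$. They also observe that the method may stop at an infeasible point. As a remedy they use a run-and-inspect procedure in the spirit of \cite{CSY}, whose analysis they leave open. Lower bounds for GN methods on general non-linear systems are given in \cite{YG}.

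\paragraph{Local algorithms for non-convex problems.}
Near a solution that satisfies uniform regularity and second-order conditions, sensitivities decay exponentially along the network \cite{SAZ}. This yields local convergence of overlapping decomposition methods \cite{NSAZ}. For non-convex graph-structured programs, sublinear rates of a message-passing scheme are proved in \cite{DMS}. Cutting a planar or slowly growing network into small pieces gives a small optimality gap on average \cite{Baker,JKS}, but gives no guarantee at the nodes along the cuts.

The closest work is that of Balliu et al.\ \cite{Balliu} on local optima of potentials with finitely many labels per node. They obtain a number of communication rounds that is polylogarithmic in $n$ on all graphs of bounded degree, for instance $O(\log^6n)$ for locally optimal cuts. On networks of polynomial growth, standard speed-up arguments \cite{CKP} can make bounds of this type almost independent of $n$, without identifying the optimal dependence on the tolerance. We take from \cite{Balliu} the idea of searching clusters exhaustively while raising an improvement threshold from one phase to the next. Our analysis rests on an exact gluing lemma, which identifies the network parameter that governs the number of rounds and leads to matching bounds on planar networks.

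\paragraph{The optimal power flow problem.}
The alternating current optimal power flow (AC-OPF) problem has the form \eqref{eq:prob}, and deciding its feasibility is strongly NP-hard \cite{BV}. Approximation schemes are known for bounded treewidth \cite{BM}. Our results cover meshed networks of unbounded treewidth, and need neither an exact convex relaxation nor light loading.

\paragraph{Contributions.}
We assume bounded degree, bounded smooth local data and a fixed penalty parameter. Let $\eps$ be the stationarity tolerance and let $\eta\leq\eps^2$ be the level below which a constraint counts as satisfied.
\begin{itemize}
\item[(i)] We add an $\ell_1$ proximal term to the GN subproblem. If balls of radius $r$ have $O(r^D)$ nodes, then each node is non-stationary in at most $O(\eps^{-D-1}\eta^{-1/2})$ iterations, whatever the size of the network (Theorem~\ref{th:node}). Different nodes may fail at different times, and $n-1$ iterations can be needed before all are stationary together (Proposition~\ref{pr:chain}).

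\item[(ii)] We give an inspection phase that makes all nodes stationary. It uses three parallel sweeps on planar networks, and a bounded number under polynomial growth. Its output is nearly globally optimal for $F$ on every set of nodes (Theorem~\ref{th:main}), which excludes constraint violations that have a cheap local repair (Corollary~\ref{co:feas}). Under polynomial growth, the work per node is independent of $n$, and the GN method started from a sufficiently accurate inspection needs one iteration (Corollary~\ref{co:one}).

\item[(iii)] We define the \emph{expansion depth} of a network and show that it bounds from below the number of communication rounds of every algorithm, even for affine constraints (Theorem~\ref{th:lower}). On each planar network of known topology, inspection attains this bound up to a constant factor and a rescaling of the tolerances. For planar networks of polynomial growth and $\eta\leq\eps^3$, the optimal number of rounds is
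\[
\Theta\big(\min\{\diam G,\ \eps^{-1}\log(1/\eta)\}\big).
\]
Some trees require $\Omega(\eps^{-1}\log n)$ rounds, so the growth condition cannot simply be dropped (Corollary~\ref{co:rounds}).
\end{itemize}

Thus, on planar networks, non-convexity costs essentially no additional communication. It does cost computation in our method. The inspection is polynomial for bounded treewidth, but in general its work per node is exponential in a power of $1/\eps$. All guarantees concern the penalized problem, and the lower bounds concern the class \eqref{eq:prob} rather than AC-OPF itself.

\paragraph{Content.}
Section~\ref{sec:alg} presents the two algorithms, their analysis and the lower bound. Section~\ref{sec:opf} treats AC-OPF. Two elementary proofs are deferred to the appendix.

\section{A Gauss-Newton Algorithm with Inspection}\label{sec:alg}

We first state our assumptions and the stationarity test. We then analyze the GN iteration and the inspection phase, and finally prove the lower bound.

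\subsection{Exact penalized formulation on a network}
We write $\norm{\cdot}$ for the Euclidean norm, $|\cdot|$ for the $\ell_1$-norm or the cardinality of a set, and $\nv{x}:=\sum_i\norm{x_i}$. The ball of radius $r$ around a node $o$ is $B(o,r)$. For $W\subseteq\V$, we let $\partial W$ be the set of ordered pairs $(i,j)$ with $ij\in\E$, $i\in W$ and $j\notin W$. Put $\Omega:=\prod_i\Omega_i$. The following assumption is in force throughout.

\begin{assumption}\label{as:data}
The degrees of $G$ are at most $\Delta$, where $\Delta\geq2$. Each $\Omega_i\subset\R^p$ is nonempty, compact and convex, with diameter at most $M$, where $M\geq1$. The functions $f_i$ are convex, and the maps $\Psi_e$, $e\in\E$, take values in $\R^q$. All are differentiable, and on $\Omega$ their derivatives are bounded by $M$ and $M$-Lipschitz continuous.
\end{assumption}

We say that $G$ has \emph{polynomial growth} if, for given constants $A,D\geq1$,
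\begin{equation}\label{eq:growth}
|B(o,r)|\leq A(1+r)^D\qquad\forall o\in\V,\ r\geq0.
\end{equation}
For a fixed $\beta\geq1$, the penalized problem is
\begin{equation}\label{eq:pen}
\min_{x\in\Omega}\Big\{F(x):=\sum_{i\in\V}f_i(x_i)+\sum_{e\in\E}\psi_e(x)\Big\},\qquad \psi_e:=\beta|\Psi_e|.
\end{equation}
Positive constants $c,C$, and those hidden in asymptotic notation, depend only on $\Delta,p,q,M,\beta$, and on $A,D$ when \eqref{eq:growth} is assumed. They never depend on $n$.

Set $\Lambda:=\beta\sqrt qM$ and $L:=\Delta\Lambda$. The function $\psi_{ij}$ is $\Lambda$-Lipschitz in each of its two arguments, and this remains true if $\Psi_{ij}$ is replaced by a linearization. For $x,x+d\in\Omega$ we have
\begin{equation}\label{eq:lin}
\beta\,|\Psi_{ij}(x+d)-\Psi_{ij}(x)-\Psi_{ij}'(x)d|\leq\tfrac{\Lambda}{2}\big(\norm{d_i}^2+\norm{d_j}^2\big).
\end{equation}
The tolerances always satisfy $0<\eps\leq1/(8\Delta)$ and $0<\eta\leq\eps^2$.

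\begin{definition}\label{de:stat}
Let $x\in\Omega$ and $y_e\in[-\beta,\beta]^q$ for $e\in\E$. Put $g_i:=\nabla f_i(x_i)+\sum_{e\ni i}\partial_{x_i}\Psi_e(x)^\top y_e$, and let $P_i$ be the projection onto $\Omega_i$. Node $i$ is \emph{$(\eps,\eta)$-stationary} for $(x,y)$ if
\begin{equation}\label{eq:stat}
\norm{x_i-P_i(x_i-g_i)}\leq\eps,
\end{equation}
and $y_{e,a}=\beta\sign\Psi_{e,a}(x)$ for every edge $e\ni i$ and every component $a$ with $|\Psi_{e,a}(x)|>\eta$.
\end{definition}

With zero tolerances at all nodes, these are the first-order conditions of \eqref{eq:pen}.

\subsection{Gauss-Newton method with friction}

\subsubsection{The derivation of the scheme}
At a point $x\in\Omega$ we use the strongly convex model
\begin{equation}\label{eq:model}
\mathcal{Q}(z;x):=\sum_if_i(z_i)+\beta\sum_e|\Psi_e(x)+\Psi_e'(x)(z-x)|+\tfrac L2\norm{z-x}^2+\lambda\nv{z-x}.
\end{equation}
For $\lambda=0$ this is the model of \cite{MTNP}. The last term is the perturbation in Ekeland's principle \cite{Ekeland}, and is also known as dry friction \cite{AA}. Here it prevents a decrease of $F$ in a remote region from paying for much movement at a given node.

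\begin{algorithm}[ht]\caption{(\textit{The Gauss-Newton Algorithm with Friction})}\label{alg:gn}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Choose $x^0\in\Omega$ and set $\lambda:=\eps/2$.
\State \textbf{For $k:=0,1,\dots$ perform}
\State \quad Compute $x^{k+1}:=\arg\min_{z\in\Omega}\mathcal{Q}(z;x^k)$ and set $d^k:=x^{k+1}-x^k$.
\State \quad Let $y_e^{k+1}\in\beta\,\partial|\cdot|\big(\Psi_e(x^k)+\Psi_e'(x^k)d^k\big)$ be optimal multipliers of this subproblem.
\State \textbf{End for}
\end{algorithmic}
\end{algorithm}

\subsubsection{Convergence analysis at a single node}
We localize $F$ by exponential weights, a device used for discrete dynamics in \cite{GH,CT}. Fix a node $o$ and define
\[
\theta:=\frac{\lambda}{4L},\qquad w_i:=(1-\theta)^{\dist(o,i)},\qquad w_{ij}:=\min\{w_i,w_j\},\qquad F_w:=\sum_iw_if_i+\sum_ew_e\psi_e .
\]
Under \eqref{eq:growth} we have
\begin{equation}\label{eq:mass}
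\sum_iw_i=\theta\sum_{r\geq0}(1-\theta)^r|B(o,r)|\leq C\eps^{-D}.
\end{equation}

\begin{lemma}\label{le:layer}
Suppose that real numbers $a_i$, $a_e$ and $b_i\geq0$ satisfy
\[
\sum_{i\in W}a_i+\sum_{e\subseteq W}a_e\leq\Lambda\sum_{(i,j)\in\partial W}b_i\qquad\forall W\subseteq\V.
\]
Then $\sum_iw_ia_i+\sum_ew_ea_e\leq\frac\lambda4\sum_iw_ib_i$.
\end{lemma}

\begin{proof}
Take $W=\{i:w_i>t\}$ and integrate over $t>0$. The left side becomes the weighted sum. The right side becomes $\Lambda\sum_ib_i\sum_{j:ij\in\E}(w_i-w_j)_+$. Since $w_i-w_j\leq\theta w_i$ for adjacent nodes, this is at most $\Lambda\Delta\theta\sum_iw_ib_i$.
\end{proof}

\begin{lemma}\label{le:descent}
The iterates of Algorithm~\ref{alg:gn} have the following properties.
\begin{itemize}
\item[$\mathrm{(a)}$] $F_w(x^{k+1})\leq F_w(x^k)-\frac{3\lambda}{4}\sum_iw_i\norm{d_i^k}$.
\item[$\mathrm{(b)}$] If $\norm{d_j^k}\leq\sqrt\eta/(6L)$ for all $j\in B(i,1)$, then node $i$ is $(\eps,\eta)$-stationary for $(x^{k+1},y^{k+1})$.
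\end{itemize}
\end{lemma}

\begin{proof}
(a) Given $W$, compare the minimizer $x^{k+1}$ of $\mathcal Q(\cdot\,;x^k)$ with the point that equals $x^k$ on $W$ and $x^{k+1}$ elsewhere. The term of an edge $(i,j)\in\partial W$ changes by at most $\Lambda\norm{d_i^k}$. Hence Lemma~\ref{le:layer} applies with $b_i=\norm{d_i^k}$ and
\[
a_i=f_i(x_i^{k+1})-f_i(x_i^k)+\tfrac L2b_i^2+\lambda b_i,\qquad a_e=\beta|\Psi_e(x^k)+\Psi_e'(x^k)d^k|-\psi_e(x^k).
\]
By \eqref{eq:lin} and $w_{ij}\leq w_i,w_j$,
\[
\sum_ew_e\big(\psi_e(x^{k+1})-\psi_e(x^k)\big)\leq\sum_ew_ea_e+\tfrac L2\sum_iw_ib_i^2 .
\]
Combining this with the conclusion of Lemma~\ref{le:layer} gives (a).

(b) Let $b:=\sqrt\eta/(6L)$. The optimality condition of the subproblem says that
\[
-\nabla f_i(x_i^{k+1})-\sum_{e\ni i}\partial_{x_i}\Psi_e(x^k)^\top y_e^{k+1}-Ld_i^k-\lambda\xi_i
\]
is an outward normal to $\Omega_i$ at $x_i^{k+1}$, for some $\norm{\xi_i}\leq1$. This vector differs from $-g_i$ by at most $2\Delta\Lambda b+Lb+\lambda\leq\eps$. Since $P_i$ is nonexpansive, \eqref{eq:stat} follows. For $e\ni i$, each component of $\Psi_e(x^{k+1})$ differs from its linearization by at most $Mb^2\leq\eta$. If it exceeds $\eta$ in absolute value, the linearization has the same sign, and the multiplier has the required value.
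\end{proof}

\begin{theorem}\label{th:node}
Suppose that $G$ has polynomial growth. For every $x^0\in\Omega$ and every node $o$, Algorithm~\ref{alg:gn} satisfies $\sum_{k\geq0}\norm{d_o^k}\leq C\eps^{-D-1}$. The number of indices $k\geq1$ for which $o$ is not $(\eps,\eta)$-stationary for $(x^k,y^k)$ is at most $C\eps^{-D-1}\eta^{-1/2}$.
\end{theorem}

\begin{proof}
The oscillation of $F_w$ on $\Omega$ is at most $C\sum_iw_i$. Sum Lemma~\ref{le:descent}(a) over $k$, and use $w_o=1$ and \eqref{eq:mass}. This gives the first bound. Apply it to each node of $B(o,1)$ and use Lemma~\ref{le:descent}(b) to obtain the second.
\end{proof}

The theorem does not bound the time at which a node settles, because a disturbance may reach it late. The next example uses the chain mechanism of \cite{CDHS} and is proved in Appendix~\ref{app:chain}.

\begin{proposition}\label{pr:chain}
On the path with $n$ nodes there is an instance of \eqref{eq:prob} with linear costs, bilinear constraints, $M=5$ and a feasible starting point, with the following property. For any $\beta\geq2$, $L>0$ and $\lambda\geq0$ in \eqref{eq:model}, the GN iteration needs at least $n-1$ steps before all nodes are $(\eps,\eta)$-stationary.
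\end{proposition}

\subsection{The inspection phase}

\subsubsection{The derivation of the inspection and the full algorithm}
The following quantity measures how far a change can penetrate into a region that has already been optimized. We write $m(W):=\sum_{i\in W}m_i$.

\begin{definition}\label{de:depth}
Let $0<\delta\leq\frac12$ and $0<h\leq1$. A function $m:\V\to\{0\}\cup[h,1]$ is \emph{expanding in $B(o,r)$} if $m_o>0$ and
\begin{equation}\label{eq:expand}
\delta\,m(W)\leq\sum_{(i,j)\in\partial W}\min\{m_i,m_j\}\qquad\forall W\subseteq B(o,r).
\end{equation}
The \emph{expansion depth} $R_G(\delta,h)$ is the least integer $r\geq0$ such that no function is expanding in any ball of radius $r$.
\end{definition}

The choices $m\equiv1$ and $W=\V$ show that $1\leq R_G(\delta,h)\leq\diam G$. The next estimates are proved in Appendix~\ref{app:depth}.

\begin{lemma}\label{le:depth}
Let $R:=R_G(\delta,h)$.
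\begin{itemize}
\item[$\mathrm{(a)}$] We have $R\leq C\delta^{-1}\log(n/h)$. Under polynomial growth, $R\leq C\delta^{-1}\log\big(1/(\delta h)\big)$.
\item[$\mathrm{(b)}$] We have $R\geq\min\{\diam G,\lfloor\ln(1/h)/(2\delta)\rfloor\}$.
\item[$\mathrm{(c)}$] For every $\delta$ there are arbitrarily large trees of maximum degree three with $R\geq c\,\delta^{-1}\log n$.
\end{itemize}
\end{lemma}

A \emph{$(K,s)$-partition of diameter $H$} is a partition of $\V$ into blocks, each with one of $K$ colors, such that distinct blocks of the same color are at distance more than $s$, and any two nodes of a block are at distance at most $H$. Distances are measured in $G$. We use two known facts, which express bounds on the Assouad--Nagata and asymptotic dimensions.

\begin{proposition}[\cite{JL,Bonamy}]\label{pr:part}
$\mathrm{(a)}$ There is an absolute constant $\kappa$ such that every planar graph has, for each $s\geq1$, a $(3,s)$-partition of diameter $\kappa s$.

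$\mathrm{(b)}$ Given $A$ and $D$, there are an integer $K$ and a function $H(\cdot)$ such that every graph satisfying \eqref{eq:growth} has, for each $s\geq1$, a $(K,s)$-partition of diameter $H(s)$.
\end{proposition}

The inspection works with a smoothed penalty on a finite grid. Let $\rho(t):=t^2/(2\eta)$ for $|t|\leq\eta$ and $\rho(t):=|t|-\eta/2$ otherwise, and set
\[
\tilde\psi_e:=\beta\sum_{a=1}^q\rho(\Psi_{e,a}),\qquad \tilde F:=\sum_if_i+\sum_e\tilde\psi_e .
\]
Then $\tilde\psi_e$ is $\Lambda$-Lipschitz in each argument and $0\leq\psi_e-\tilde\psi_e\leq\beta q\eta/2$. For a number of colors $K$, put
\begin{equation}\label{eq:param}
\tau:=\frac{\eps}{2K},\qquad\delta:=\frac{\tau}{2\Lambda},\qquad h:=c_0\,\eps^2\eta,
\end{equation}
where the constant $c_0$ is fixed in the proof of Theorem~\ref{th:main}. Let $X_i$ be a maximal subset of $\Omega_i$ whose points are at least $Mh$ apart, and let $X:=\prod_iX_i$. Every point of $\Omega_i$ is within $Mh$ of $X_i$, and $|X_i|\leq Ch^{-p}$.

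\begin{algorithm}[ht]\caption{(\textit{The Inspection Phase})}\label{alg:insp}
\begin{algorithmic}[1]
\State \textbf{Initialization:} Take an integer $R\geq R_G(\delta,h)$, a $(K,2R+1)$-partition, and any $x\in X$.
\State \textbf{For $k:=1$ to $K$, and for all blocks $Z$ of color $k$ in parallel, perform}
\State \quad Let $Z^+$ be the set of nodes of color at most $k$ within distance $R$ of $Z$.
\State \quad Minimize $\tilde F(z)+k\tau\nv{z-x}$ over the points $z\in X$ that equal $x$ outside $Z^+$.
\State \quad Replace $x$ on $Z^+$ by a minimizer.
\State \textbf{End for}
\State Return $x$ and the multipliers $y_{e,a}:=\beta\rho'(\Psi_{e,a}(x))$.
\end{algorithmic}
\end{algorithm}

For blocks of one color, the sets $Z^+$ are disjoint and no edge joins two of them. Their problems are therefore independent.

\subsubsection{Global analysis}
Call $x\in X$ \emph{$\mu$-optimal on $U\subseteq\V$} if $\tilde F(x)\leq\tilde F(z)+\mu\nv{z-x}$ for every $z\in X$ that equals $x$ outside $U$. The next lemma shows that, at the price of a slightly larger $\mu$, the set $U$ can be enlarged by changing $x$ only near the new nodes.

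\begin{lemma}\label{le:glue}
Let $x$ be $\mu$-optimal on $U$, where $\mu\geq0$, and let $Y\subseteq\V$. Let $x'$ minimize $\tilde F(z)+(\mu+\tau)\nv{z-x}$ over the points $z\in X$ that equal $x$ outside $U\cup Y$. Then:
\begin{itemize}
\item[$\mathrm{(a)}$] $x'$ is $(\mu+\tau)$-optimal on $U\cup Y$.
\item[$\mathrm{(b)}$] $x'_o=x_o$ whenever $\dist(o,Y)>R_G(\delta,h)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For an admissible $z$, minimality and the triangle inequality give
\[
\tilde F(x')\leq\tilde F(z)+(\mu+\tau)\big(\nv{z-x}-\nv{x'-x}\big)\leq\tilde F(z)+(\mu+\tau)\nv{z-x'}.
\]

(b) Put $m_i:=\norm{x_i'-x_i}/M\in\{0\}\cup[h,1]$, and let $W\subseteq\V\setminus Y$. Let $u$ equal $x'$ on $W$ and $x$ elsewhere. Let $v$ equal $x$ on $W$ and $x'$ elsewhere. The point $u$ differs from $x$ only on $U$, and $v$ is admissible in the problem that defines $x'$. Hence
\[
\tilde F(x)\leq\tilde F(u)+\mu M\,m(W),\qquad\tilde F(x')+(\mu+\tau)M\,m(W)\leq\tilde F(v).
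\]
Adding these inequalities yields
\[
\tau M\,m(W)\leq\tilde F(u)+\tilde F(v)-\tilde F(x)-\tilde F(x').
\]
On the right, all terms cancel except those of the pairs $(i,j)\in\partial W$. Such a pair contributes
\[
\tilde\psi_{ij}(x_i',x_j)+\tilde\psi_{ij}(x_i,x_j')-\tilde\psi_{ij}(x_i,x_j)-\tilde\psi_{ij}(x_i',x_j').
\]
The four terms can be grouped into two differences in the first argument, or into two differences in the second. The contribution is thus at most $2\Lambda M\min\{m_i,m_j\}$. So the inequality in \eqref{eq:expand} holds for every $W\subseteq\V\setminus Y$.

If $\dist(o,Y)>R_G(\delta,h)$, the ball $B(o,R_G(\delta,h))$ misses $Y$. If also $m_o>0$, then $m$ is expanding in this ball, which contradicts Definition~\ref{de:depth}.
\end{proof}

We count communication as follows. The topology is known to all nodes, so a partition can be prepared in advance. Node $i$ initially knows only the data $f_i$, $\Omega_i$ and $\Psi_e$ for $e\ni i$. In one \emph{round}, all nodes exchange arbitrary messages with their neighbors. At the end, node $i$ outputs $x_i$ and the multipliers of its edges.

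\begin{theorem}\label{th:main}
Suppose that Algorithm~\ref{alg:insp} is run with a partition of diameter $H$. Its output has the following properties.
\begin{itemize}
\item[$\mathrm{(a)}$] Every node is $(\eps,\eta)$-stationary for $(x,y)$.
\item[$\mathrm{(b)}$] For every $z\in\Omega$,
\begin{equation}\label{eq:global}
F(x)\leq F(z)+\tfrac\eps2\nv{z-x}+C\eta\,|\{i:z_i\neq x_i\}|.
\end{equation}
In particular, changing any $s$ nodes lowers $F$ by at most $C\eps s$.
\item[$\mathrm{(c)}$] It is computed in $O(K(H+R))$ rounds.
\end{itemize}
On a planar network one can take $K=3$ and $H=O(R)$. Under polynomial growth one can bound $K$, $H$, $R$ and the work per node independently of $n$.
\end{theorem}

\begin{proof}
Let $Y_k$ be the set of nodes of color $k$, and $U_k:=Y_1\cup\dots\cup Y_k$. We claim that after sweep $k$ the point $x$ is $k\tau$-optimal on $U_k$. This is trivial for $k=0$ and $U_0=\emptyset$.

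For the induction step, apply Lemma~\ref{le:glue} with $U=U_{k-1}$, $Y=Y_k$ and $\mu=(k-1)\tau$. By part (b), the minimum over all changes on $U_k$ is attained by a change supported on the union of the sets $Z^+$. On that union the problem separates into the block problems of sweep $k$. The sweep therefore produces a minimizer of the problem on all of $U_k$, and part (a) proves the claim.

The output is thus $\frac\eps2$-optimal on $\V$. Given $z\in\Omega$, let $s$ be the number of nodes with $z_i\neq x_i$, and round these components to $X_i$. By Lipschitz continuity, there is a constant $C_1\geq1$ such that
\begin{equation}\label{eq:smoothopt}
\tilde F(x)\leq\tilde F(z)+\tfrac\eps2\nv{z-x}+C_1hs .
\end{equation}

(a) We have $g_i=\nabla_{x_i}\tilde F(x)$, and the condition on the multipliers holds by the definition of $\rho$. The gradient $\nabla_{x_i}\tilde F$ is $(C_2/\eta)$-Lipschitz in $x_i$, for a constant $C_2\geq1$. Let $v:=P_i(x_i-g_i)-x_i$, so that $g_i^\top v\leq-\norm v^2$, and suppose that $\norm v>\eps$. Put $t:=\eps\eta/(2C_2)<\norm v$. Moving $x_i$ by $tv/\norm v$ gives a point $z\in\Omega$ with
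\[
\tilde F(z)+\tfrac\eps2\nv{z-x}-\tilde F(x)\leq-\frac{\eps t}{2}+\frac{C_2t^2}{2\eta}=-\frac{\eps^2\eta}{8C_2}.
\]
With $c_0:=1/(16C_1C_2)$, this contradicts \eqref{eq:smoothopt} for $s=1$.

(b) The terms $\psi_e-\tilde\psi_e$ differ between $x$ and $z$ on at most $\Delta s$ edges, each by at most $\beta q\eta/2$. Since $h\leq\eta$, \eqref{eq:smoothopt} implies \eqref{eq:global}.

(c) In each sweep, one node of each block collects the data within distance $H+R+1$, solves the block problem, and sends back the result. One more round gives the multipliers.

The last statements follow from Proposition~\ref{pr:part} and Lemma~\ref{le:depth}(a). Under \eqref{eq:growth}, each set $Z^+$ has at most $A(1+H+R)^D$ nodes, so its finite problem can be solved by enumeration at a cost independent of $n$.
\end{proof}

Inequality \eqref{eq:global} compares $x$ with all points of $\Omega$, not only with nearby ones. It therefore gives a guarantee against infeasible points that first-order conditions cannot give.

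\begin{corollary}\label{co:feas}
Let $x$ be the output of Algorithm~\ref{alg:insp}. Suppose that a point $z\in\Omega$ differs from $x$ at $s$ nodes, lowers the total violation $\sum_e|\Psi_e|$ by $\nu>0$, and satisfies $\nv{z-x}\leq\beta\nu/(2M+2)$. Then $\nu\leq Cs\eta$.
\end{corollary}

\begin{proof}
We have $F(z)-F(x)+\frac\eps2\nv{z-x}\leq(M+1)\nv{z-x}-\beta\nu\leq-\beta\nu/2$. Now use \eqref{eq:global}.
\end{proof}

For example, suppose that for every violated edge $e$ there is such a repair with bounded $s$ and $\nu\geq|\Psi_e(x)|/2$. Then $\max_e|\Psi_e(x)|=O(\eta)$, even if \eqref{eq:pen} has infeasible stationary points.

Inspection also removes the late disturbances of Proposition~\ref{pr:chain}.

\begin{corollary}\label{co:one}
Suppose that $G$ has polynomial growth. Let $x^0$ be the output of Algorithm~\ref{alg:insp} with tolerances $\eps/4$ and $\eta':=c\,\eps^{D+1}\sqrt\eta$, for a sufficiently small constant $c$. Then every node is $(\eps,\eta)$-stationary for every iterate $(x^k,y^k)$, $k\geq1$, of Algorithm~\ref{alg:gn}.
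\end{corollary}

\begin{proof}
Fix $o$ and $N\geq1$, and put $b_i:=\norm{x_i^N-x_i^0}$. Apply \eqref{eq:global} to the point that equals $x^N$ on $W$ and $x^0$ elsewhere. Since $\eps/8=\lambda/4$, this verifies the hypothesis of Lemma~\ref{le:layer} with
\[
a_i=f_i(x_i^0)-f_i(x_i^N)-\tfrac\lambda4b_i-C\eta',\qquad a_e=\psi_e(x^0)-\psi_e(x^N).
\]
Together with Lemma~\ref{le:descent}(a), we obtain
\[
\tfrac{3\lambda}4\sum_{k<N}\sum_iw_i\norm{d_i^k}\leq F_w(x^0)-F_w(x^N)\leq\tfrac\lambda2\sum_iw_ib_i+C\eta'\sum_iw_i .
\]
As $b_i\leq\sum_{k<N}\norm{d_i^k}$, estimate \eqref{eq:mass} gives $\sum_{k<N}\norm{d_o^k}\leq C\eta'\eps^{-D-1}\leq\sqrt\eta/(6L)$. This holds for all $o$ and $N$, so Lemma~\ref{le:descent}(b) applies at every node and iteration.
\end{proof}

\subsection{Lower bound and optimality}
The expansion depth is also an obstruction for every algorithm, on every network.

\begin{theorem}\label{th:lower}
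Let $p\geq\Delta$ and $M\geq4\Delta$. On every network $G$ there are two instances with zero costs, box sets $\Omega_i$ and affine maps $\Psi_e$, with the following property. Any algorithm that, on each of them, makes all nodes $(\eps,\eta)$-stationary with probability greater than $\frac12$ needs at least $R_G(4\Delta\eps,\eta/\eps^2)$ rounds.
\end{theorem}

\begin{proof}
In this proof, let $\delta:=4\Delta\eps$, $h:=\eta/\eps^2$ and $R:=R_G(\delta,h)$. Choose $m$ expanding in a ball $B:=B(o,R-1)$, and let $S:=\{i\in B:m_i>0\}$.

Give each edge $ij$ the capacity $\min\{m_i,m_j\}$. By \eqref{eq:expand} and the max-flow min-cut theorem, there is a flow with supply $\delta m_i$ at each $i\in S$ that is absorbed on leaving $B$. After removing cycles, its arcs form an acyclic graph. Let $a_{ij}\in(0,1]$ be the flow on the arc $i\to j$, and let $T_i:=\sum_ja_{ij}$ for $i\in S$. Since $\delta m_i\leq T_i\leq\Delta m_i$,
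\begin{equation}\label{eq:flow}
T_i\geq\frac{4\Delta\eta}{\eps},\qquad\sum_ka_{ki}=T_i-\delta m_i\leq(1-4\eps)T_i .
\end{equation}

For $\sigma\in\{-1,1\}$ we define an instance. A node $i\in S$ has one variable $z_{ij}\in[-2,2]$ for each outgoing arc, and we abbreviate $u_i:=T_i^{-1}\sum_jz_{ij}$. A node $j\notin B$ has one variable $u_j$, which its set $\Omega_j$ fixes at $\sigma$. With $\gamma:=1+2\eps$, the arc $i\to j$ carries the constraint
\[
\Psi_{ij}:=z_{ij}-\gamma a_{ij}u_j .
\]
All other variables, constraints and costs are zero. By \eqref{eq:flow}, all coefficients of the variables are at most $\gamma$ in absolute value, so Assumption~\ref{as:data} holds.

Let $\sigma=1$, and suppose that all nodes are stationary. We prove that $u_i\geq1$ on $S$, by induction against the direction of the flow. Consider an arc $i\to j$ with $u_j\geq1$. We claim that
\begin{equation}\label{eq:signal}
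z_{ij}\geq\gamma a_{ij}-\eta .
\end{equation}
This is clear if $\Psi_{ij}\geq-\eta$. Otherwise $y_{ij}=-\beta$, and the component of $g_i$ that corresponds to $z_{ij}$ is
\[
y_{ij}-\frac{\gamma}{T_i}\sum_ka_{ki}y_{ki}\leq-\beta+\beta(1+2\eps)(1-4\eps)\leq-2\eps .
\]
Then \eqref{eq:stat} forces $z_{ij}\geq2-\eps\geq\gamma a_{ij}$, which proves \eqref{eq:signal}. Summing over $j$ and using \eqref{eq:flow}, we get $u_i\geq\gamma-\Delta\eta/T_i\geq1$.

Thus $u_o\geq1$ for $\sigma=1$ and, by symmetry, $u_o\leq-1$ for $\sigma=-1$. The two instances differ only at nodes at distance at least $R$ from $o$. After fewer than $R$ rounds, the output of $o$ has the same distribution in both. It is therefore wrong with probability at least $\frac12$ in one of them.
\end{proof}

\begin{corollary}\label{co:rounds}
Let $p\geq\Delta$ and $M\geq4\Delta$. Let $T_G(\eps,\eta)$ be the least number of rounds in which all nodes can be made $(\eps,\eta)$-stationary, for all instances on $G$ that satisfy Assumption~\ref{as:data}.
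\begin{itemize}
\item[$\mathrm{(a)}$] For every planar network,
\[
R_G(4\Delta\eps,\ \eta/\eps^2)\leq T_G(\eps,\eta)\leq C\,R_G(c\,\eps,\ c\,\eps^2\eta).
\]
\item[$\mathrm{(b)}$] Under polynomial growth, $T_G(\eps,\eta)$ is bounded independently of $n$. If $G$ is also planar and $\eta\leq\eps^3$, then $T_G(\eps,\eta)=\Theta\big(\min\{\diam G,\eps^{-1}\log(1/\eta)\}\big)$.
\item[$\mathrm{(c)}$] For every planar network, $T_G(\eps,\eta)=O\big(\eps^{-1}\log(n/\eta)\big)$. If $\Delta\geq3$, then for every $\eps$ there are arbitrarily large trees with $T_G(\eps,\eta)=\Omega(\eps^{-1}\log n)$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) combines Theorem~\ref{th:lower} with Theorem~\ref{th:main} for $K=3$. The first statement of (b) is part of Theorem~\ref{th:main}. The rest follows from (a) and Lemma~\ref{le:depth}, since $\ln(\eps^2/\eta)\geq\frac13\ln(1/\eta)$ when $\eta\leq\eps^3$.
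\end{proof}

\section{A Case Study: The Optimal Power Flow Problem}\label{sec:opf}

We now write AC-OPF in the form \eqref{eq:prob}. As in \cite{MTNP}, the power balance equations and the line limits belong to the convex set and are never penalized. We use complex voltages in place of real angles, because the range of the angles can grow with the network. Angle differences are thus understood modulo $2\pi$.

\subsection{Problem settings}

\paragraph{Variables and convex constraints.}
The variable $x_i$ of bus $i$ consists of its voltage $v_i\in\mathbb C$, a number $c_{ii}\in\R$, a number $c_{ij}\in\mathbb C$ for each neighbor $j$, and the complex outputs $s_g$ of its generators $g\in\mathcal G_i$. Let $^*$ denote complex conjugation. The power entering line $ij$ at bus $i$ is the linear function
\[
S_{ij}:=(Y^{\mathrm s}_{ij})^*c_{ii}+(Y^{\mathrm m}_{ij})^*c_{ij},
\]
where $Y^{\mathrm s}_{ij}$ and $Y^{\mathrm m}_{ij}$ are the self and mutual admittances of the line. With demand $S_i^{\mathrm d}$ and shunt admittance $Y_i$, the set $\Omega_i$ is defined by the generation bounds and by
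\begin{gather*}
\sum_{g\in\mathcal G_i}s_g-S_i^{\mathrm d}-Y_i^*c_{ii}=\sum_{j:ij\in\E}S_{ij},\qquad|S_{ij}|\leq S_{ij}^{\max},\qquad(v_i^{\min})^2\leq c_{ii}\leq(v_i^{\max})^2,\\
|v_i|\leq v_i^{\max},\qquad|c_{ij}|\leq v_i^{\max}v_j^{\max},\qquad c_{ij}\in\mathcal K_{ij}.
\end{gather*}
Here $|\cdot|$ is the modulus, and $\mathcal K_{ij}$ is the closed sector given by the angle limits, which lie in $(-\frac\pi2,\frac\pi2)$. The set $\Omega_i$ is compact and convex. We assume that it is nonempty, as otherwise the problem is infeasible. The function $f_i$ is the convex quadratic generation cost.

\paragraph{Non-convex constraints.}
Each line carries the six real quadratic equations
\[
\Psi_{ij}:=\big(c_{ij}-v_iv_j^*,\ \ c_{ji}-v_jv_i^*,\ \ c_{ii}-v_iv_i^*,\ \ c_{jj}-v_jv_j^*\big)=0 .
\]
Eliminating the variables $c$ recovers AC-OPF. The admittances and demands occur only in the sets $\Omega_i$, whose diameters are controlled by the voltage and generation limits. Hence Assumption~\ref{as:data} holds with constants that depend only on bounds for the degree, the number of generators per bus, these limits and the cost coefficients.

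\subsection{Guarantees and cost of the algorithm}

\begin{corollary}\label{co:opf}
Consider AC-OPF with the above bounds on a planar network of polynomial growth, and fix $\beta\geq1$. Algorithm~\ref{alg:insp} uses three sweeps and $O(\eps^{-1}\log(1/\eta))$ rounds. Its output lies in $\Omega$, is $(\eps,\eta)$-stationary at every bus, and satisfies \eqref{eq:global}. If each bus chooses its grid and starting value from its own data, then a change of the data of one bus or line changes the output only within distance $O(\eps^{-1}\log(1/\eta))$ of it.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} and Lemma~\ref{le:depth}(a), breaking ties in the block problems by a fixed rule. The output of a bus after $T$ rounds depends only on the data within distance $T$.
\end{proof}

The last statement is a worst-case guarantee for warm-starting. After a local change of demand, the stored sweeps need to be recomputed only in a region whose size does not depend on $n$.

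Each block problem minimizes a sum of node and edge terms over sets of size $\eta^{-O(1)}$. On a network of treewidth $\omega$, dynamic programming solves it with $\eta^{-O(\omega)}$ operations and function evaluations per node, once the grids and a tree decomposition are given. This is polynomial for radial networks. A planar graph of radius $r$ has treewidth $O(r)$ \cite{RS}, so in the setting of Corollary~\ref{co:opf} the total work is
\[
n\cdot\exp\big(O(\eps^{-1}\log^2(1/\eta))\big).
\]
This is linear in the size of the network, but far too large for tolerances used in practice.

\section{Conclusion}
For penalized network problems with bounded degree and bounded local data, polynomial growth makes the complexity of node-wise stationarity independent of the size of the network. Friction alone bounds the number of GN iterations in which a given node fails the test. A bounded number of inspection sweeps makes all nodes pass it together and gives near-optimality on every region. On planar networks the required number of rounds is governed by the expansion depth, for affine and non-linear constraints alike.

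Two questions remain open. We do not know whether the expansion depth determines the number of rounds on all networks of bounded degree, since our upper bound deteriorates with the number of colors. We also do not know for which meshed power networks the exhaustive block search can be replaced by a convex relaxation without losing Lemma~\ref{le:glue}.

\section*{Appendix}
\appendix

\section{The proof of Proposition~\ref{pr:chain}}\label{app:chain}
\begin{proof}
Number the nodes $0,\dots,n-1$ and write $x_i=(s_i,t_i)$. Let $\Omega_0:=\{(1,0)\}$ and $f_0:=0$. For $i\geq1$, let
\[
\Omega_i:=[0,1]\times[-2,2],\qquad f_i:=t_i,\qquad\Psi_{i-1,i}:=t_i-s_i(1-2s_{i-1}),
\]
and start from the feasible point with $x_i^0=0$.

We first show by induction that $x_i^k=0$ for $i>k$. If this holds for $k$, then for each $i\geq k+2$ the linearization of $\Psi_{i-1,i}$ at $x^k$ is $t_i-s_i$, and no other linearized constraint contains $x_i$. The part of \eqref{eq:model} that depends on $x_i$ is $t_i+\beta|t_i-s_i|$ plus the proximal terms. Since $t_i+\beta|t_i-s_i|\geq s_i\geq0$, its unique minimizer is $x_i=0$.

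Now suppose that all nodes are stationary for some $(x,y)$, and write $y_i$ for the multiplier of $\Psi_{i-1,i}$. The $t_i$-component of $g_i$ is $1+y_i$. If $|t_i|\geq2-\eps$, then $|\Psi_{i-1,i}|>\eta$ and $y_i=\beta\sign t_i$, which violates \eqref{eq:stat} because $\beta\geq2$. Hence $|t_i|<2-\eps$, and so $|1+y_i|\leq\eps$. The $s_i$-component of $g_i$ is then
\[
|y_i|(1-2s_{i-1})-2|y_{i+1}|s_{i+1},
\]
with the last term absent for $i=n-1$. If $s_{i-1}\geq\frac34$, this is at most $-(1-\eps)/2<-\eps$, and \eqref{eq:stat} gives $s_i\geq1-\eps\geq\frac34$. Since $s_0=1$, we obtain $s_{n-1}\geq\frac34$. This is impossible for $x^k$ with $k<n-1$.
\end{proof}

\section{The proof of Lemma~\ref{le:depth}}\label{app:depth}
\begin{proof}
(a) Let $m$ be expanding in $B(o,R-1)$, and put $\mu_r:=m(B(o,r))$. For $r<R$, inequality \eqref{eq:expand} with $W=B(o,r)$ gives $\delta\mu_r\leq\Delta(\mu_{r+1}-\mu_r)$. Since $\mu_0\geq h$,
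\[
h(1+\delta/\Delta)^R\leq\mu_R\leq|B(o,R)| .
\]
Bound the right side by $n$ or by $A(1+R)^D$, and take logarithms.

(b) Let $\ell$ be the stated minimum, and assume $\ell\geq1$. Take a shortest path $o=i_0,\dots,i_\ell$. Put $m_{i_r}:=(1+2\delta)^{r-\ell}\in[h,1]$, and $m:=0$ off the path. A set $W\subseteq B(o,\ell-1)$ meets the path in maximal intervals. If one of them ends at $i_b$, then $b<\ell$ and $(i_b,i_{b+1})\in\partial W$. This pair contributes $m_{i_b}$ to the right side of \eqref{eq:expand}, while the interval contributes at most
\[
\delta\sum_{r\leq b}m_{i_r}\leq\frac{1+2\delta}{2}\,m_{i_b}\leq m_{i_b}
\]
to the left side. So $m$ is expanding in $B(o,\ell-1)$ and $R\geq\ell$.

(c) Let $\ell:=\lfloor1/(2\delta)\rfloor\geq1/(4\delta)$. Take a complete binary tree with root $o$ and height $N\geq1$, where $2^N\geq\ell$, and replace each edge by a path of length $\ell$. Let every node other than a leaf supply $\delta$ units of flow and pass all its flow towards the leaves, in equal parts at a branching. By induction, the first edge after a branching carries at most $\ell\delta$, and every edge carries at most $2\ell\delta\leq1$. Hence $\delta|W|\leq|\partial W|$ for every set $W$ without leaves. So $m\equiv1$ is expanding in $B(o,N\ell-1)$, and $R\geq N\ell$. The claim follows from $n\leq2^{N+1}\ell\leq2^{3N}$.
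\end{proof}

\end{document}
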